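# Input-to-state stabilization of linear systems under data-rate and sensor-memory constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known strategies for input-to-state stabilization under data-rate constraints require the sensor to update a quantization range in step with the controller. We ask what is possible when each transmitted symbol is instead a fixed function of the last few state samples. For every stabilizable continuous-time linear system with a non-Hurwitz system matrix, and every sampling period and window length, we determine the smallest alphabet that permits input-to-state stability (ISS). Arbitrary encoding maps and deterministic causal controllers are allowed.

If the sampled system matrix has a root of unity as an eigenvalue, then no finite window with a finite alphabet suffices. Otherwise, three samples attain the smallest alphabet allowed by the data-rate theorem, and one sample does so if the disturbance reaches only asymptotically stable modes. In the remaining case, one sample never suffices. Two samples then attain the data-rate bound unless that bound is two symbols, in which case exactly three are needed.

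## 1 Introduction

A basic question in networked control is which resources a feedback loop needs in order to stabilize a given plant [1]. For linear systems, the data-rate theorem answers it for the channel: the number of symbols per sample must exceed the volume expansion of the unstable modes [5, 6]. This paper concerns a second resource, the memory of the sensor.

A fixed uniform quantizer cannot asymptotically stabilize an unstable plant [2], and a fixed logarithmic quantizer uses infinitely many symbols [3]. The standard remedy is zooming [4, 5, 6], in which the sensor and the controller update identical copies of a quantization range.

Disturbances of unknown size can drive the state out of this range at any time. Liberzon and Nešić [7] obtained input-to-state stability (ISS) by zooming out and in repeatedly, and Sharon and Liberzon [8] did so at rates close to the minimum. Zamani and Yang [9] recently removed the escape-detection mode and quantizer resets of [8], using a disturbance estimate and an additional symbol for states near the origin. For stochastic disturbances, Kostina et al. [10] obtained moment stability with the smallest possible alphabet. In all these designs, the sensor has an internal state that depends on its entire history. The closest result on sensors without such a state appears to be that of Sahai and Mitter [11, Thm. 5.2]. It gives bounded moments for scalar plants with a known disturbance bound, using time-varying random labels shared with the controller.

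We ask whether the sensor's internal state can be removed from [9] as well. That is, can ISS be achieved when each symbol is a fixed function of the last few samples, and with how many symbols? Theorem 1 answers this for every window length. Unless the sampled plant has a root of unity as an eigenvalue, three samples achieve ISS with the smallest alphabet that any sensor could use. In particular, neither the overflow symbol nor the additional symbol of [9] is needed. An integrator, on the other hand, defeats every finite window. For two-sample sensors there is also a combinatorial obstruction, which can make a third symbol necessary however weak the instability is.

In our construction, the uncontrolled motion of the plant spells out words that certify the size of the state, and no disturbance can forge them. The sets that carry these words come from Gutman's marker theorem [15], which builds on [13, 14]. The controller then tells the sensor what to report by steering the state to designated locations. Signalling to the sensor through the plant is an idea from [11], and the alternation of searching and stabilizing stages follows [7, 8, 9]. Our lower bounds start from the inability of a finite-alphabet controller to react to very small signals, which Martins [12] used to rule out linear gains.

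Section 2 formulates the problem, and Section 3 states the result. Section 4 describes the strategy, whose ingredients are constructed in Section 5. Section 6 proves the theorem, Section 7 gives an example, and Section 8 concludes.

*Notation:* We write $|\cdot|$ for the $\infty$-norm, $\|\cdot\|$ for the induced matrix norm, and $\mathcal B(p,\rho)$ for the closed cube with center $p$ and radius $\rho$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A string of $k$ copies of a symbol $c$ is written $c^k$.

## 2 Problem formulation

### 2.1 System definition

The plant is
$$\dot x=Ax+Bu+Dd,\qquad x(0)=x_0\in\mathbb R^{n_x}.\tag{1}$$
The unknown disturbance $d$ is measurable and locally essentially bounded. Its essential supremum norm on an interval $J$ is $\|d\|_J$, and $\|d\|:=\|d\|_{[0,\infty)}$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ is not Hurwitz.

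Let $\Pi:\mathbb R^{n_x}\to\mathbb R^n$ be a linear surjection whose kernel is the stable subspace of $A$. Then $\Pi A=A_u\Pi$, where all eigenvalues of $A_u$ have nonnegative real parts, and $(A_u,\Pi B)$ is controllable. The disturbance reaches only asymptotically stable modes exactly when $\Pi D=0$.

### 2.2 Information structure

Fix a sampling period $\tau_s>0$, and put $t_k:=k\tau_s$ and $x_k:=x(t_k)$. A *sensor with memory $m$ and $M$ symbols* transmits
$$i_k=q(x_{k-m},\dots,x_k)\in\{0,\dots,M-1\},\qquad k\ge m,\tag{2}$$
where $q$ is a fixed map. For $k<m$, it transmits $i_k=q_k(x_0,\dots,x_k)$ from the same alphabet. No regularity is imposed on these maps. Once its window is full, the sensor has no access to the time index, the input, or its earlier symbols.

A *controller* assigns to each string $(i_0,\dots,i_k)$ a bounded measurable input on $[t_k,t_{k+1})$. As in [9], the input may vary between samples.

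Define
$$F:=e^{A_u\tau_s},\qquad \Theta:=\det F\ge1,\qquad M_*:=\lfloor\Theta\rfloor+1 .$$
Thus $M_*$ is the smallest alphabet size allowed by the data-rate theorem. We call the system *resonant* if $e^{A\tau_s}$, or equivalently $F$, has a root of unity as an eigenvalue.

## 3 Main result

We use the formulation of ISS in [9], which goes back to [16]. A sensor and a controller *achieve ISS* if there are $\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$ such that, for all $x_0$ and $d$,
$$|x(t)|\le\gamma_1(|x_0|)+\gamma_2(\|d\|)\qquad\forall\,t\ge0,\tag{3}$$
$$\limsup_{t\to\infty}|x(t)|\le\gamma_3\Big(\limsup_{t\to\infty}|d(t)|\Big).\tag{4}$$
The last limit superior is the essential one. Let $M_m$ be the least $M$ for which some sensor with memory $m$ and $M$ symbols achieves ISS with some controller. Set $M_m:=\infty$ if there is no such $M$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

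*(a) If the system is resonant, then $M_m=\infty$ for all $m\ge0$.*

*(b) If the system is not resonant and $\Pi D\ne0$, then*
$$M_0=\infty,\qquad M_1=\max\{M_*,3\},\qquad M_m=M_*\quad\text{for all }m\ge2 .$$

*(c) If the system is not resonant and $\Pi D=0$, then $M_m=M_*$ for all $m\ge0$.*

The bound $M\ge M_*$ holds for every sensor, including those with unlimited memory. So for nonresonant systems, storing more than two past samples never saves a symbol.

In case (b), the one stored sample cannot be replaced by finitely many stored bits. Consider a sensor $(i_k,\xi_{k+1})=f(\xi_k,x_k)$ with finitely many internal states $\xi$ and a fixed $\xi_0$. The map $x\mapsto f(\cdot,x)$ is a memoryless sensor with a finite alphabet, from which a controller can compute $i_k$. Hence $M_0=\infty$ excludes all such sensors.

The sensors we construct are Borel maps whose level sets have infinitely many pieces, and our controllers have unbounded memory. We do not optimize the gains in (3) and (4).

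## 4 Communication and control strategy

From here through Section 6.2, the system is nonresonant. We treat three settings together, each with a separator symbol $\sigma$:

- **(I)** $m=1$, $M=\max\{M_*,3\}$, and $\sigma=2$;
- **(II)** $m=2$, $M=M_*$, and $\sigma=0$;
- **(III)** $m=0$, $M=M_*$, $\sigma=0$, and $\Pi D=0$.

Let $B_u:=\Pi B$ and $G:=\int_0^{\tau_s}e^{A_us}B_uB_u^\top e^{A_u^\top s}\,ds$, which is invertible. At time $k$, the controller selects $v_k\in\mathbb R^n$ and applies
$$u(t_k+s)=B_u^\top e^{A_u^\top(\tau_s-s)}G^{-1}v_k,\qquad 0\le s<\tau_s .$$
Then $z_k:=\Pi x_k$ satisfies
$$z_{k+1}=Fz_k+v_k+w_k,\qquad |w_k|\le\Phi\|d\|_{[t_k,t_{k+1}]},\tag{5}$$
where $\Phi:=\int_0^{\tau_s}\|e^{A_us}\Pi D\|\,ds$. In setting (III), $w\equiv0$. Put $\Lambda:=\max\{2,\|F\|,\|F^{-1}\|\}$.

The strategy uses the following objects, which are constructed in Section 5.

*Codewords.* For a fixed $L\ge5$, a codeword is a string of $L$ symbols that begins and ends with $00$. Each codeword $\omega$ is assigned a point $c_\omega\in\mathbb R^n$.

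*Towers.* For $a\in\mathbb Z$, let $g_a:=L+2|a|$ if $a\le0$, and $g_a:=L+2a+1$ if $a>0$. These integers are distinct. Define
$$W_a:=1\,\sigma\,1^{g_a}\,\sigma\,1,\qquad h_a:=g_a+6 .$$
Tower $a$ consists of the *floors* $F^jU_a$, $0\le j\le h_a$, where $U_a$ is an open set. It serves the states with $r_a\le|z|\le r_{a+1}$, for an increasing sequence of radii $r_a$. All floors of all towers are disjoint.

*Stations.* For $l\in\mathbb Z$, let $E_l:=2^l$. For each proper prefix $\alpha$ of a codeword, including the empty prefix $\varnothing$, there is a station
$$S_{l,\alpha}:=\mathcal B(p_{l,\alpha},2\Lambda^LE_l).$$
The stations are disjoint and lie in the ground floors $U_a$.

### 4.1 Sensor

Each $z\in\mathbb R^n$ receives a label $\chi(z)$ as follows.

- Floors $3,\dots,h_a$ of tower $a$ carry the successive symbols of $W_a$.
- Suppose that $z\in S_{l,\alpha}$, where $\alpha$ has length $j$. Among the codewords extending $\alpha$, take the lexicographically first $\omega$ that minimizes
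$$\big|F^{L-j}(z-p_{l,\alpha})/E_l-c_\omega\big|.$$
Then $\chi(z)$ is the $(j+1)$st symbol of $\omega$.
- All other points have label $0$.

A step $(z,z')$ is *admissible* in two cases:

- it leads from floor $j\ge1$ to floor $j+1$ of the same tower;
- it leads from $S_{l,\alpha}$ to $S_{l,\alpha'}$, where $\alpha'$ extends $\alpha$ by one symbol.

The sensor transmits $i_k=\chi(z_k)$ if $k\ge m$ and all $m$ steps in $(z_{k-m},\dots,z_k)$ are admissible. Otherwise it transmits $0$. This rule has the form (2).

### 4.2 Searching stages

We say that *alarm $a$* occurs at time $k$ if the string $(i_0,\dots,i_k)$ ends with $W_a$. At most one alarm occurs at a time. The controller starts in a searching stage, during which it sets $v_k=0$ and waits for an alarm.

### 4.3 Stabilizing stages

Whenever alarm $a$ occurs, the controller abandons its current stage and begins a stabilizing stage of *index* $a$. Let
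$$l_a^+:=\lceil\log_2(2\Lambda r_{a+2})\rceil,\qquad l_a^-:=\lceil\log_2r_{a-2}\rceil .$$
At the time of the alarm, the controller applies $v=p_{l_a^+,\varnothing}$. From the next time on, it runs consecutive rounds $l=l_a^+,l_a^+-1,\dots,l_a^-$, each of length $L$.

Suppose that round $l$ begins at time $k$. Let $\alpha_j$ consist of the first $j$ symbols received in the round, with positions $1,2,L-1,L$ always read as $0$. The controller applies
$$v_{k+j}=\begin{cases}p_{l,\alpha_{j+1}}-Fp_{l,\alpha_j},&0\le j<L-1,\\ p^+-Fp_{l,\alpha_{L-1}}-E_lc_{\alpha_L},&j=L-1.\end{cases}\tag{6}$$
Here $p^+:=p_{l-1,\varnothing}$, except that $p^+:=0$ in the last round. After the last round, the controller returns to searching.

## 5 Construction of codewords, towers, and stations

All lemmas are proved in Appendix A. The data-rate condition $M>\Theta$ enters through the first one.

**Lemma 1.** *There are $L\ge5$ and points $c_\omega\in F^L\mathcal B(0,1)$, indexed by the codewords, such that every point of $F^L\mathcal B(0,1)$ is within distance $1/4$ of some $c_\omega$.*

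This fixes $L$, and hence the heights $h_a$. The towers are obtained from the following result.

**Marker theorem** (Gutman [15, Def. 5.1 and Thm. 6.1]). *Let $f$ be a homeomorphism without periodic points of a compact metric space $Y$ of finite covering dimension. For every $H\ge1$, there is an open set $O\subset Y$ such that $O\cap f^j(O)=\emptyset$ for $1\le j\le H$, and $Y=\bigcup_{j=1}^Nf^j(O)$ for some $N$.*

A sequence *climbs* tower $a$ if it visits floors $0,\dots,h_a$ at consecutive times.

**Lemma 2.** *There are open sets $U_a\subset\mathbb R^n$, numbers $r_a,\delta_a>0$, and positive integers $T_a$, for $a\in\mathbb Z$, with the following properties.*

1. *$r_{a+1}\ge2\Lambda r_a$, $\ \delta_{a+1}\ge2\delta_a$, and $\delta_a\le r_a$.*
2. *All floors are pairwise disjoint, and $r_{a-1}<|z|<r_{a+2}$ on tower $a$.*
3. *$U_a$ contains a cube of radius $\delta_a$.*
4. *If $r_a\le|y_0|\le r_{a+1}$ and $|y_{k+1}-Fy_k|\le\delta_a$ for $0\le k<T_a$, then $y_0,\dots,y_{T_a}$ climbs tower $a$, and all its terms have norm less than $r_{a+2}$.*

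By property 1, both $r_a$ and $\delta_a$ tend to $0$ as $a\to-\infty$ and to $\infty$ as $a\to\infty$.

**Lemma 3.** *The stations can be placed disjointly in $\bigcup_aU_a$ so that*
$$P_l:=\sup\{|z|:z\in S_{l',\alpha}\text{ for some }l'\le l\text{ and some }\alpha\}$$
*is finite and tends to $0$ as $l\to-\infty$.*

Define $\nu_a:=(\Lambda+2)P_{l_a^+}$. This sequence is nondecreasing and tends to $0$ as $a\to-\infty$. Since $P_l\ge2\Lambda^LE_l$, we have $\nu_a\ge r_{a+2}$. By (6), we also have, for any disturbance,
$$|v_k|\le\nu_a\quad\text{throughout a stabilizing stage of index }a.\tag{7}$$

## 6 Stability analysis and lower bounds

Sections 6.1 and 6.2 analyze the strategy, and Section 6.3 gives two facts about arbitrary strategies. Section 6.4 combines them to prove Theorem 1.

### 6.1 Stabilizing stages

Put $\theta:=1/(4L\Lambda^L)$. A stabilizing stage succeeds if the disturbance is small relative to its scale.

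**Lemma 4.** *Suppose that alarm $a$ occurs at time $k$, that $|z_k|<r_{a+2}$, and that $|w_j|\le\theta r_{a-2}$ for all $j\ge k$. Then the resulting stage is not abandoned, the symbols of each round form a codeword, and $|z_j|\le\nu_a$ during the stage. At the first time $k'$ after the last round, no alarm occurs and $|z_{k'}|<r_{a-2}$.*

### 6.2 Searching stages

The next lemma shows that alarms cannot be forged. It needs no bound on $d$.

**Lemma 5.** *Along every closed-loop solution, a climb of tower $a$ ends with alarm $a$. Conversely, if alarm $a$ occurs at time $k$, then $z_k$ lies in the top floor of tower $a$.*

For $s>0$, define the integers
$$\underline a(s):=\min\{a:s\le\theta r_{a-2}\},\qquad \overline a(s):=\min\{a:s+\nu_{\underline a(s)}\le\delta_a\}.$$
Both are nondecreasing in $s$ and tend to $-\infty$ as $s\to0$. Moreover, $\overline a\ge\underline a$, because $r_{\overline a}\ge\delta_{\overline a}>\nu_{\underline a}\ge r_{\underline a+2}$.

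When $|w_k|\le s$, stages of index at least $\underline a(s)$ succeed. Stages of smaller index may fail, but their inputs can be treated as an additional small disturbance. Accordingly, call a time $k$ *$s$-quiet* if $v_k$ is not issued by a stabilizing stage of index at least $\underline a(s)$.

**Lemma 6.** *Let $k$ be $s$-quiet, and let $|w_j|\le s$ for all $j\ge k$. If $a\ge\overline a(s)$ and $|z_k|<r_{a+1}$, then $|z_j|\le\nu_{a+2}$ for all $j\ge k$. Moreover, $|z_{k'}|<r_a$ at some $s$-quiet time $k'\ge k$.*

### 6.3 Limitations of arbitrary strategies

Now consider any sensor (2) and any controller. An *open-loop solution* is a solution of (1) with $u\equiv0$. Call a string $(i_0,\dots,i_k)$ *silent* if, for every $\epsilon>0$, the sensor produces it along some open-loop solution with $|x_0|,\|d\|\le\epsilon$. Prefixes of silent strings are silent.

**Lemma 7.** *Suppose that (3) holds. If an open-loop solution produces a silent string $(i_0,\dots,i_k)$, then it agrees on $[0,t_{k+1}]$ with the closed-loop solution that has the same $x_0$ and $d$.*

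The obstruction for two symbols is the following combinatorial fact. Let $X$ be a nonempty set and $q:X\times X\to\{0,1\}$. The *word* of a sequence $y_0,\dots,y_k$ in $X$ is $q(y_0,y_1)\cdots q(y_{k-1},y_k)$. For $X'\subset X$, let $\mathcal L(X')$ be the set of words of finite sequences in $X'$.

**Lemma 8.** *If some binary word is missing from $\mathcal L(X)$, then $\mathcal L(X')$ takes only finitely many values as $X'$ ranges over the subsets of $X$.*

### 6.4 Proof of Theorem 1

**Upper bounds.** Since a sensor may ignore stored samples, it suffices to prove ISS in settings (I)–(III). We may assume that $\|d\|<\infty$. The function $s\mapsto\nu_{\overline a(s)+2}$ is finite, nondecreasing, and tends to $0$ as $s\to0$. It is therefore bounded above by some $\gamma\in\mathcal K_\infty$.

Let $s>\max\{|z_0|,\sup_k|w_k|\}$. Time $0$ is $s$-quiet, and $|z_0|<\delta_{\overline a(s)}<r_{\overline a(s)+1}$. Lemma 6 gives $|z_k|\le\gamma(s)$ for all $k$. Hence
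$$\sup_k|z_k|\le\gamma\big(\max\{|z_0|,\Phi\|d\|\}\big).\tag{8}$$

Next let $s>\limsup_k|w_k|$, and choose $k_*$ so that $|w_k|\le s$ for $k\ge k_*$. There is an $s$-quiet time $k\ge k_*$. Indeed, if an alarm of index at least $\underline a(s)$ occurs at or after $k_*$, then Lemmas 4 and 5 provide one. Otherwise, any stabilizing stage running at $k_*$ eventually ends or is abandoned, and all later times are $s$-quiet.

Choose $a\ge\overline a(s)$ with $|z_k|<r_{a+1}$, and apply Lemma 6 successively with $a,a-1,\dots,\overline a(s)$. This shows that eventually $|z_j|\le\gamma(s)$. Hence
$$\limsup_k|z_k|\le\gamma\Big(\Phi\limsup_{t\to\infty}|d(t)|\Big).\tag{9}$$

By (5), $|v_k|\le|z_{k+1}|+\Lambda|z_k|+|w_k|$. So there is a constant $C$ with
$$|u(t)|+|\Pi x(t)|\le C\big(|z_k|+|z_{k+1}|+\|d\|_{[t_k,t_{k+1}]}\big),\qquad t\in[t_k,t_{k+1}).$$
The component of $x$ in the stable subspace obeys an exponentially stable linear equation driven by $u$ and $d$. Thus (8) implies (3), and (9) implies (4).

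For the lower bounds, suppose that some sensor and controller achieve ISS.

**The bound $M\ge M_*$.** This is the usual volume argument [5, 6]. Take $d=0$, and parametrize initial states by $z_0$ through a right inverse of $\Pi$. The vector $z_k-F^kz_0$ takes at most $M^k$ values. Hence the $z_0$ for which $|z_k|\le1$ lie in a closed set $Z_k$ of volume at most $2^n(M/\Theta)^k$. By (4), $\liminf_kZ_k=\mathbb R^n$. Fatou's lemma then rules out $M\le\Theta$.

**Resonant systems.** Choose a real $y\ne0$ and an integer $p\ge1$ with $e^{pA\tau_s}y=y$. Consider the open-loop solutions with $d=0$ and $x_0=y/j$, for $j=1,2,\dots$. Their symbol sequences are $p$-periodic from time $m$ on, so only finitely many sequences occur. One of them occurs for infinitely many $j$, and all its prefixes are silent. By Lemma 7, the closed loop has a nonzero periodic solution with $d=0$. This contradicts (4) and proves (a).

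**Escape sequences.** In the rest of the proof, $\Pi D\ne0$. Let $\mathcal R$ be the reachable subspace of $(A,D)$, and let $\mathcal R_\rho:=\mathcal R\cap\mathcal B(0,\rho)$. The *defect* of a finite sequence $(y_j)$ in $\mathcal R$ is $\max_j|y_{j+1}-e^{A\tau_s}y_j|$.

By controllability on $\mathcal R$, every such sequence is the sample sequence of an open-loop solution, with $\|d\|$ at most a fixed constant $C'$ times the defect. This has two consequences.

- A string that is produced by sequences in $\mathcal R_\epsilon$ for every $\epsilon>0$ is silent.
- By Lemma 7 and (3), every sequence in $\mathcal R$ that produces a silent string satisfies
$$\max_j|y_j|\le\gamma_1(|y_0|)+\gamma_2(C'\cdot\text{defect}).\tag{10}$$

Since $\Pi D\neq0$, the restriction of $e^{A\tau_s}$ to $\mathcal R$ has an eigenvalue $\mu$ with $|\mu|\ge1$. Take $y\ne0$ in a corresponding real invariant line or plane. Then $|e^{jA\tau_s}y|/|\mu|^j$ stays between two positive constants. Consider the sequence $\kappa je^{jA\tau_s}y$, $0\le j\le p$, with $\kappa$ chosen so that its largest norm is $\rho$. Its defect is $O(\rho/p)$. Thus, for all $\rho,\epsilon>0$, there is an *escape sequence* $\mathbf e$ in $\mathcal R_\rho$ that starts at $0$, reaches norm $\rho$, and has defect at most $\epsilon$.

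**Memory $0$.** The finite sets $q(\mathcal R_\rho)$ are nested, so they coincide for all sufficiently small $\rho$. Fix such a $\rho$. Every sequence in $\mathcal R_\rho$ then produces a silent string. Applying (10) to $\mathbf e$ gives $\rho\le\gamma_2(C'\epsilon)$ for every $\epsilon>0$, a contradiction. Hence $M_0=\infty$.

**Memory $1$ with two symbols.** The sets $\mathcal L(\mathcal R_\rho)$ are nested. Either they all contain every binary word, or Lemma 8 applies to one of them. In both cases, they coincide for all sufficiently small $\rho$. Fix such a $\rho$.

The string produced by a sequence is its initial symbol $q_0(y_0)$ followed by its word. For each $W\in\mathcal L(\mathcal R_\rho)$, at least one of $0W$ and $1W$ is therefore produced in arbitrarily small sets $\mathcal R_\epsilon$.

Fix $\epsilon\le\rho$ and a corresponding escape sequence $\mathbf e$. Let $\mathbf y_1$ be the one-term sequence $(0)$. For $j=1,2$, choose a sequence $\mathbf y_{j+1}$ in $\mathcal R_\epsilon$ that has the same word as the concatenation $\mathbf y_j\mathbf e$ and produces a silent string. Two of the three sequences, say $\mathbf y_j$ and $\mathbf y_{j'}$ with $j<j'$, have the same initial symbol. The string of $\mathbf y_j\mathbf e$ is then a prefix of the string of $\mathbf y_{j'}$, so it is silent. By (10),
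$$\rho\le\gamma_1(\epsilon)+\gamma_2\big(C'(1+\|e^{A\tau_s}\|)\epsilon\big).$$
This fails for small $\epsilon$. Hence $M_1\ge3$, and the proof is complete. ∎

*Remark.* The strategies in settings (I) and (II) do not rely on exact measurements. Suppose that the sensor reads and stores $x_k+\zeta_k$. Then $z_k+\Pi\zeta_k$ obeys the recursion in (5) with disturbance $w_k+\Pi\zeta_{k+1}-F\Pi\zeta_k$. The same proof gives ISS with respect to $(d,\zeta)$.

## 7 Example

The plant simulated in [9] has
$$A=\begin{bmatrix}1&0\\0&-1.5\end{bmatrix},\qquad B=\begin{bmatrix}1\\0.5\end{bmatrix},\qquad D=\begin{bmatrix}1\\0\end{bmatrix},\qquad\tau_s=0.1 .$$
The strategy of [9] uses $N^2+2\ge6$ symbols for this plant, where $N\geq2$ is the number of cells per dimension. Here $\Theta=e^{0.1}$ and $M_*=2$. Theorem 1 gives the following exact values.

| Plant | $M_0$ | $M_1$ | $M_m$, $m\ge2$ |
|---|---|---|---|
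| As above | $\infty$ | $3$ | $2$ |
| With $\tau_s=2$ | $\infty$ | $8$ | $8$ |
| With $D=(0,1)^\top$ | $2$ | $2$ | $2$ |
| With $A=\operatorname{diag}(0,-1.5)$ | $\infty$ | $\infty$ | $\infty$ |

The last row shows that removing the exponential instability can make the problem unsolvable. A growing state reveals its size through the sets that it crosses, whereas a state at rest repeats one symbol forever.

## 8 Conclusion

We determined the smallest alphabet for input-to-state stabilization of a linear system by a sensor that sees only a fixed window of samples. For nonresonant systems, two stored samples replace the synchronized quantization range at no cost in data rate, and one stored sample costs at most one additional symbol. For resonant systems, no finite window suffices.

Two questions remain open: which gains such sensors can attain, and what happens when they measure an output rather than the state.

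## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 1

Take a maximal subset of $F^L\mathcal B(0,1)$ whose points are more than $1/4$ apart. Every point of $F^L\mathcal B(0,1)$ is within $1/4$ of this set. The cubes of radius $1/8$ around its points are disjoint and lie in $F^L\mathcal B(0,1+\|F^{-L}\|/8)$. So it has at most $\Theta^L(8+\|F^{-L}\|)^n$ points.

The eigenvalues of $F^{-1}$ have modulus at most $1$, so $\|F^{-L}\|$ grows at most polynomially. Since $M>\Theta$, for large $L$ the number of points is at most $M^{L-4}$, the number of codewords. Assign the points to codewords, with repetitions if necessary. ∎

### A.2 Proof of Lemma 2

**Step 1: Scale-invariant markers.** Choose $\beta>1$ such that $\mu^j\ne\beta^i$ for all eigenvalues $\mu$ of $F$, all $j\ge1$, and all $i\in\mathbb Z$. For $i=0$, this is nonresonance. The cases $i\ne0$ exclude only countably many $\beta$.

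The quotient of $\mathbb R^n\setminus\{0\}$ by $z\sim\beta z$ is the compact manifold $S^{n-1}\times S^1$. On it, $F$ induces a homeomorphism without periodic points. Apply the marker theorem and lift. For each $H$, this gives an open set $O=\beta O$ such that $O,FO,\dots,F^HO$ are disjoint and every nonzero orbit of $F$ enters $O$ within a uniformly bounded number of steps.

**Step 2: Separating consecutive towers.** For $i\ge0$, let $H_i:=\max\{h_i,h_{-i}\}$. Set $b_0:=0$. Given $b_i$, take a set $O_i$ from Step 1 with $H=b_i+H_i$ and entry time at most $N_i$. Then set $b_{i+1}:=b_i+H_i+N_i+1$. Define the open sets
$$V_i:=F^{b_i}\Big(O_i\cap\bigcup_{j=0}^{N_i}F^jO_{i+1}\Big)=\beta V_i .$$
Every nonzero orbit enters $O_{i+1}$, then $O_i$, and then $V_i$, within $N_i':=N_{i+1}+N_i+b_i$ steps in total. For $0\le j\le H_i$,
$$F^jV_i\subset F^{b_i+j}O_i,\qquad F^jV_i\subset\bigcup_{0\le j'<b_{i+1}}F^{j'}O_{i+1}.$$
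By the first inclusion, these $H_i+1$ sets are pairwise disjoint. By the second inclusion, together with the first one for $i+1$, they are also disjoint from $F^{j''}V_{i+1}$ for $0\le j''\le H_{i+1}$.

The open sets $F^{-j}V_i$, $0\le j\le N_i'$, cover the compact shell $1\le|z|\le\beta$. By compactness and scaling, there is $\eta_i\in(0,1/2]$ such that every $z\ne0$ satisfies
$$F^j\mathcal B(z,\eta_i|z|)\subset V_i\quad\text{for some }0\le j\le N_i'.\tag{11}$$

**Step 3: Choice of radii.** Put $T_a:=N'_{|a|}+h_a$ and $K_a:=\Lambda^{T_a+1}$. Set $r_0:=1$ and $\delta_a:=\eta_{|a|}r_a/K_a$. Choose each ratio $r_{a+1}/r_a$, $a\in\mathbb Z$, so large that
$$r_{a+1}\ge K_{a-1}^2K_{a+1}^2r_a,\qquad\delta_{a+1}\ge2\delta_a.\tag{12}$$
This gives property 1. Define
$$U_a:=V_{|a|}\cap\{z:r_a/K_a<|z|<K_ar_{a+1}\}.$$
By (12), every point of tower $a$ satisfies
$$r_{a-1}\le r_a/K_a^2<|z|<K_a^2r_{a+1}\le r_{a+2}/K_{a+2}^2 .$$
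Hence towers whose indices differ by at least $2$ are disjoint. Floors of the same tower or of consecutive towers are disjoint by Step 2. This gives property 2.

**Step 4: Perturbed orbits.** Let $r_a\le|y_0|\le r_{a+1}$ and $Q:=\mathcal B(y_0,\eta_{|a|}r_a)$. Points of $Q$ have norms in $[r_a/2,3r_{a+1}/2]$. By (11), $F^jQ\subset U_a$ for some $j\le T_a-h_a$. The set $F^jQ$ contains a cube of radius $\eta_{|a|}r_a\Lambda^{-j}\ge\delta_a$, which gives property 3.

For a sequence as in property 4 and $k\le T_a$,
$$|F^{-k}y_k-y_0|\le\delta_a\sum_{i=1}^k\Lambda^i\le K_a\delta_a=\eta_{|a|}r_a .$$
Thus $y_k\in F^kQ$. It follows that $y_{j+i}\in F^iU_a$ for $0\le i\le h_a$, and that $|y_k|<K_ar_{a+1}<r_{a+2}$. ∎

### A.3 Proof of Lemma 3

Let $J$ be the number of proper prefixes of codewords, and let $\rho_l:=2\Lambda^LE_l$. Assign the $J$ stations with first index $l$ to the tower
$$a(l):=\min\{a:\delta_a\ge4J\rho_l\}.$$
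Since $\rho_{l-1}=\rho_l/2$, the radii of all stations assigned to tower $a$ sum to at most $\delta_a/2$. They can therefore be lined up disjointly inside the cube of radius $\delta_a$ in $U_a$, each centered in a slot of twice its width.

The function $a(l)$ is nondecreasing, so $P_l\le r_{a(l)+2}$. Finally, $a(l)\to-\infty$ as $l\to-\infty$, because every $\delta_a$ is positive. ∎

### A.4 Proof of Lemma 4

Every $W_{a'}$ is longer than $L$, begins and ends with $1$, and does not contain $00$. Every codeword begins and ends with $00$. Consequently:

(∗) An occurrence of $W_{a'}$ cannot overlap a codeword, even one that is only partly transmitted when $W_{a'}$ ends.

The first round starts with
$$|z_{k+1}-p_{l_a^+,\varnothing}|=|Fz_k+w_k|\le2\Lambda r_{a+2}\le E_{l_a^+}.$$
Suppose that round $l$ starts at time $k_0$, and that $e_0:=z_{k_0}-p_{l,\varnothing}$ satisfies $|e_0|\le E_l$. Define $e_{j+1}:=Fe_j+w_{k_0+j}$. Since $r_{a-2}\le E_l$, we have $|w_{k_0+j}|\le\theta E_l$. Hence
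$$|e_j|\le\Lambda^L(1+L\theta)E_l\le2\Lambda^LE_l,\qquad0\le j\le L .$$

We follow the round by induction on $j<L$. If it has not been abandoned before time $k_0+j$, then (6) gives $z_{k_0+j}=p_{l,\alpha_j}+e_j\in S_{l,\alpha_j}$. The symbol sent at that time equals the label. For $j\le1$ both are $0$, and for $j\ge2$ the last two steps are admissible. So the symbols of the round so far form a prefix of a codeword, and no alarm occurs by (∗). The round is therefore completed.

Let $y_j:=F^{L-j}e_j/E_l$, and let $\Delta_j$ be the distance from $y_j$ to $\{c_\omega:\omega\text{ extends }\alpha_j\}$. Lemma 1 gives $\Delta_0\le1/4$. By the definition of the label, a codeword attaining $\Delta_j$ also extends $\alpha_{j+1}$. Thus
$$\Delta_{j+1}\le\Delta_j+|y_{j+1}-y_j|\le\Delta_j+\Lambda^L\theta=\Delta_j+\frac1{4L}.$$
So $\Delta_L\le1/2$, and (6) gives
$$|z_{k_0+L}-p^+|=|e_L-E_lc_{\alpha_L}|\le E_l/2=E_{l-1}.$$
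This is the starting condition for the next round.

After the last round, $|z_{k'}|\le E_{l_a^-}/2<r_{a-2}$, and (∗) excludes an alarm at $k'$. During the rounds, the state lies in stations with $l\le l_a^+$, so its norm is at most $\nu_a$. The same bound holds at time $k$, since $r_{a+2}\le\nu_a$. ∎

### A.5 Proof of Lemma 5

During a climb, all steps from floor $1$ on are admissible. Since $m\le2$, the sensor transmits the labels of floors $3,\dots,h_a$, which spell $W_a$.

For the converse, suppose that alarm $a$ occurs at time $k$.

**Settings (I) and (II).** A nonzero symbol certifies that the last $m$ steps are admissible. In (I), all symbols of $W_a$ are nonzero. In (II), $W_a$ begins and ends with $1$ and has no two consecutive zeros. In both cases, the $g_a+4$ samples that produce $W_a$, together with the $m$ preceding samples, are joined by admissible steps. In particular, the labels of these $g_a+4$ samples spell $W_a$.

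An admissible step never joins a station to a floor $j\ge1$, and a chain of admissible steps among stations has at most $L$ points. The samples therefore occupy consecutive floors $j\ge1$ of a single tower $a'$. Thus $W_a$ is a substring of $00W_{a'}$. Its substring $\sigma1^{g_a}\sigma$ forces $a'=a$ and places $z_k$ in the top floor.

**Setting (III).** Here $w\equiv0$, and symbols always equal labels. By induction, assume the claim for all earlier alarms. Lemma 4 then applies to all earlier stabilizing stages, so their rounds produce codewords. By (∗), the present occurrence of $W_a$ overlaps no such round. An input $v_j$ can be nonzero only if $j$ or $j+1$ belongs to a round. Hence the samples that produce $W_a$ lie on one orbit of $F$.

Let $z$ be the first sample of the run $1^{g_a}$, so that $z$, $Fz$, and $F^2z$ all have label $1$. Then $z$ lies in some tower $a'$. It is not in floor $0$ or $3$, because floors $1$ and $4$ have label $0$. It is not in the top floor either. Otherwise, disjointness would prevent $Fz$ from lying in any floor $j\ge1$, so $Fz$ or $F^2z$ would have label $0$.

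Thus $z$ lies in one of the floors $5,\dots,g_{a'}+4$. Its full orbit passes through floors $4,\dots,g_{a'}+5$, whose labels spell $01^{g_{a'}}0$. Comparing with $01^{g_a}0$ gives $a'=a$ and places $z_k$ in the top floor. ∎

### A.6 Proof of Lemma 6

Let $k_1\le\infty$ be the first time after $k$ that is not $s$-quiet. By (7),
$$|z_{j+1}-Fz_j|\le s+\nu_{\underline a(s)}\le\delta_a,\qquad k\le j<k_1 .$$

Suppose that $|z_j|\ge r_a$ at some finite time $j\in[k,k_1]$, and let $k_0$ be the first such time. Then $|z_{k_0}|\le r_{a+1}$, either because $k_0=k$ or because $\Lambda r_a+\delta_a\le r_{a+1}$. Apply property 4 of Lemma 2 from time $k_0$, continuing the sequence by iterates of $F$ after $k_1$ if necessary. By Lemma 5, a climb of tower $a$ ends at a time that is not $s$-quiet. Therefore $k_1\le k_0+T_a$, and $|z_j|<r_{a+2}$ on $[k,k_1]$.

Consequently, if $k_1=\infty$, then $|z_j|<r_a$ for all $j\ge k$, and the lemma holds.

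If $k_1<\infty$, then in every case $|z_j|<r_{a+2}$ on $[k,k_1]$, and an alarm $a'\ge\underline a(s)$ occurs at $k_1$. Lemmas 2 and 5 give $r_{a'-1}<|z_{k_1}|<r_{a'+2}$, so $a'\le a+2$. By Lemma 4, the state is bounded by $\nu_{a+2}$ during the resulting stage. That stage is followed by an $s$-quiet time $k'>k$ with $|z_{k'}|<r_{a'-2}\le r_a$. Repeating the argument from $k'$ bounds the state at all later times. ∎

### A.7 Proof of Lemma 7

We use induction on $k$. Let $I$ be the silent string. Every open-loop solution that produces $I$ agrees with its closed-loop counterpart on $[0,t_k]$. This is trivial for $k=0$, and otherwise follows from the induction hypothesis. So the controller receives $I$, and on $[t_k,t_{k+1}]$ the two solutions differ by
$$\xi(t)=\int_{t_k}^te^{A(t-s)}Bu(s)\,ds .$$
This function depends only on $I$. Choose a solution that produces $I$ with $|x_0|,\|d\|\le\epsilon$. Then (3) gives $|\xi(t)|\le\gamma_1(\epsilon)+\gamma_2(\epsilon)+C_k\epsilon$, where $C_k$ does not depend on $\epsilon$. Letting $\epsilon\to0$ shows that $\xi\equiv0$. ∎

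### A.8 Proof of Lemma 8

Let $W\notin\mathcal L(X)$ have length $k$. Call $q(y,y')$ the *color* of the step $(y,y')$, and write $\bar c:=1-c$. A *$c$-sink* of $Y\subset X$ is a point of $Y$ with no step of color $c$ to a point of $Y$. A *$c$-source* is defined with the direction reversed. We use the following observation.

(∗∗) Suppose that a sequence in $Y$ with word $c^h$, $h\ge0$, ends at a $c$-sink or starts at a $c$-source of $Y$. Then $\mathcal L(Y)$ contains every word that does not contain $c^{h+1}$.

To see this, write such a word as $c^{j_1}\bar c\,c^{j_2}\bar c\cdots c^{j_p}$ with $0\le j_i\le h$. Concatenate terminal segments of the given sequence with $j_1,\dots,j_p$ steps. Each connecting step leaves the sink, so it has color $\bar c$. For a source, use initial segments.

**Step 1: Removing one layer.** Suppose that $Y$ has a $c$-sink. Let $Y^+$ be the set of points of $Y$ at which no sequence in $Y$ with word $c^k$ starts. Let $Y^-$ be the set of points at which none ends.

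From any $y\in Y^+$, steps of color $c$ lead to a $c$-sink. If $y\notin Y^-$, then a sequence with word $c^k$ ends at that sink, and (∗∗) gives $W\in\mathcal L(Y)$, a contradiction. So $Y^+\subset Y^-$. Reversing directions gives $Y^-\subset Y^+$.

Within $Y$, no step of color $c$ leaves $Y^+$, and none enters $Y^-$ from outside. Hence all steps between $Y^+$ and $Y\setminus Y^+$, in either direction, have color $\bar c$. Moreover, $Y^+$ is nonempty, $c^k\notin\mathcal L(Y^+)$, and $Y\setminus Y^+$ has no $c$-sink.

**Step 2: There are finitely many layers.** Every nonempty $Y\subset X$ has a sink of some color, since otherwise $\mathcal L(Y)$ would contain every word. Starting from $X$ and repeating Step 1 on what remains, we obtain nonempty layers $X_1,X_2,\dots$ with alternating colors $c_1,c_2,\dots$. We have $c_i^k\notin\mathcal L(X_i)$, and all steps between $X_i$ and later layers have color $\bar c_i$.

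Suppose that there were $2k+1$ layers. For $1\le j\le k$, take the $i\in\{2j-1,2j\}$ for which $\bar c_i$ is the $j$th symbol of $W$, and choose $y_{j-1}\in X_i$. Choose $y_k\in X_{2k+1}$. This sequence has word $W$, a contradiction. So at most $2k$ layers exhaust $X$.

**Step 3: Subsets.** Let $X'\subset X$. If $X'\cap X_i$ is nonempty, let $n_i<k$ be the largest integer with $c_i^{n_i}\in\mathcal L(X'\cap X_i)$. A sequence with this word ends at a $c_i$-sink of $X'\cap X_i$. By (∗∗), $\mathcal L(X'\cap X_i)$ consists of exactly the words that do not contain $c_i^{n_i+1}$.

The color of a step between different layers depends only on those layers. Therefore $\mathcal L(X')$ is determined by which layers $X'$ meets and by the numbers $n_i$. This leaves at most $(k+1)^{2k}$ possibilities. ∎
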